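# How Many Orders of Summation Does a Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of queries asks for the sum of data held at $k$ sources. The additions can be arranged in $(2k-3)!!$ computation DAGs, but control policies are usually designed for one given DAG. We ask how much of the maximum query rate survives when only $L$ DAGs, chosen to suit the network, may be used. We consider routing-only computation on undirected networks with arbitrary link and computation capacities. For all large $k$ and $\log k\le L\le 2^{k/100}$, we prove that the worst-case loss factor is
$$1+\Theta\left(\frac{\log k}{\log L}+\frac1{\log\log L}\right).$$
For fixed $\epsilon$ and large $k$, it follows that $k^{\Theta((1-\epsilon)/\epsilon)}$ DAGs are necessary and sufficient to guarantee a fraction $1-\epsilon$ of the maximum rate, however large the network is. Further progress is slow: $2^{k/100}$ DAGs can still lose a fraction $\Omega(1/\log k)$. We prove that good families exist, but give no efficient way to find them.

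## I. Introduction

A network that adds up remote data has three decisions to make: where to add, how to route, and in which order to add. Destounis, Paschos and Koutsopoulos [1] make the first two adaptively, by backpressure, for a sum of two sources. They point out that a longer sum has several computation DAGs, assume that each task comes with only one, and leave the choice among DAGs to future work.

There are good reasons to keep the number of DAGs small. Every DAG brings its own packet classes, and the sources must agree on the DAG of each query. In floating-point arithmetic the order also affects the answer, which is why some systems fix it [2].

This leads to our question: *how many DAGs must a network keep in order to sustain a given fraction of its maximum query rate?*

### A. Motivating Example

The sum $x_1+x_2+x_3$ has three DAGs. For each of them, build a private pair of nodes $u,u'$. Link $u$ to the two sources that are added first. Link $u'$ to $u$, to the third source, and to the destination. All links have unit capacity. The six new nodes have ample computation capacity, and the others have none. Running each DAG on its own pair gives rate $3$.

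Now allow one DAG only. Charge $2$ for the link $uu'$ of its own pair and $1$ for every other link, so that the whole network costs $16$. Each query pays $4$ for the links at the sources and the destination, and at least $2$ more in one of three ways:

1. It uses its own pair, and crosses the expensive link.
2. It uses another pair, and crosses that pair's link $uu'$ twice.
3. It moves between pairs through a source or the destination.

The rate is therefore at most $16/6<3$. Freedom in placement and routing does not replace freedom in the order.

### B. Related Work

Shah, Dey and Manjunath [3] express the maximum rate as a packing of embeddings, and are the closest earlier work. They allow a list of computation trees and note that the list of all trees for a sum gives Steiner tree packing. Their algorithm is then exponential in $k$. They do not bound the loss from a shorter list. Steiner packings are compared with cut bounds in [4]. For a prescribed DAG, the complexity of the maximum rate is studied in [5], and throughput-optimal control in [6].

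Borchers and Du [7] show that a Steiner tree can be assembled from pieces with $2^{1/\epsilon}$ terminals at a loss of $1+\epsilon$, and that this size is needed. We use both their decomposition and the geometric edge lengths of their example. Counting all such pieces would give $k^{2^{O(1/\epsilon)}}$ DAGs. Our main construction reduces this exponent to $O(1/\epsilon)$. Bounds independent of the network size are also the goal of flow sparsification [8], which preserves flows rather than tree shapes.

For one DAG the problem is related to thin spanning trees [9]. The recently announced strong thin tree theorem [10], combined with the flow-cut gap [11], would already give a loss of $O(\log k)$, so we claim no novelty for that case. To go below this with several DAGs we use light spanners [12], short cycle bases [13] and negatively correlated rounding [14]. Passing from prices to mixtures by duality, and then sampling the mixture, are standard ideas [15], [16].

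### C. Our Contribution

We determine the loss up to the constants in the $\Theta(\cdot)$ above, in the stated range of $k$ and $L$.

- The main construction shows that polynomially many DAGs suffice for any fixed accuracy $\epsilon$, with exponent $O(1/\epsilon)$.
- Two families of networks show that this exponent is optimal, and that a second obstacle takes over at about $L=k^{\log\log k}$.
- For smaller families, down to $L=\log k$, we prove matching bounds by separate arguments.

Section II gives the model and the main theorem. Section III treats few DAGs and Section IV treats many. Section V concludes. The two longer lemmas are proved in the Appendix.

## II. Model and Problem Statement

### A. Network, Resources and Query Streams

The network is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Each link has a capacity shared by its two directions. Each node has a computation capacity, possibly zero, measured in additions per slot. We write $c$ for the vector of all capacities, and call a capacity *ample* if it is too large ever to bind.

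There are $n=k+1\ge3$ *terminals*: the destination $0$ and the sources $1,\dots,k$. Several may share a node. Each query creates one packet at each source. An addition turns two packets of the same query into one. All packets have the same size, and there is no coding across queries. Logarithms are to base $2$.

### B. Operations and Embeddings

We identify a computation DAG with a tree whose leaves are the terminals and whose other vertices have degree three. The internal vertices are the additions, and data flow toward leaf $0$.

An *embedding* $\xi$ maps each leaf to its terminal's node, each internal vertex to a node, and each edge to a walk between the images of its ends. Its *load* $r(\xi)$ counts the traversals of each link and the additions at each node.

### C. Problem Formulation

For a family $\mathcal D$ of DAGs, let
$$\lambda(\mathcal D)=\max\{\lambda:\ \lambda\,\mathbb E\,r(\Xi)\le c\ \text{ for some random embedding $\Xi$ of members of }\mathcal D\}.$$
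Walks can be shortened to paths, so this is a finite linear program. It is the usual description of the maximum sustainable rate [1], [3], [6]. Every answered query traces out an embedding, and conversely a rational solution can be run as a periodic pipelined schedule.

Let $\lambda^*$ be the rate when all DAGs are allowed. The *loss factor* is
$$\rho(k,L)=\sup_{\mathcal G:\ \lambda^*>0}\ \min_{|\mathcal D|\le L}\frac{\lambda^*}{\lambda(\mathcal D)} .$$
The family may depend on the network, and every embedding of its members is allowed.

**Theorem 1.** *For all sufficiently large $k$ and all $L$ with $\log k\le L\le2^{k/100}$,*
$$\rho(k,L)-1=\Theta\left(\frac{\log k}{\log L}+\frac1{\log\log L}\right),$$
*with absolute constants.*

### D. Prices, Tours and Gluing

**Prices.** Give the resources prices $\ell\ge0$. The price of $\xi$ is $\langle\ell,r(\xi)\rangle$. Clearly,
$$\lambda(\mathcal D)\le\frac{\langle\ell,c\rangle}{\text{least price of an embedding of a member of }\mathcal D}.\tag{1}$$
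The following lemma goes in the other direction.

**Lemma 1.** *Let $\mathcal K$ be a set of nonnegative vectors and let $p>0$. Suppose that for every $\ell>0$ some $z\in\mathcal K$ has $\langle\ell,z\rangle\le\gamma\langle\ell,p\rangle$. Then for every $\gamma'>\gamma$, some convex combination of points of $\mathcal K$ is at most $\gamma'p$.*

*Proof.* Otherwise, separate the convex hull of $\mathcal K$ from $\{z:z<\gamma'p\}$. This gives a nonzero $\ell\ge0$ with $\langle\ell,z\rangle\ge\gamma'\langle\ell,p\rangle$ on $\mathcal K$. A small increase in every coordinate of $\ell$ contradicts the hypothesis. ∎

**Tours.** Draw a tree of maximum degree three in the plane. This orders its leaves cyclically. The paths between consecutive leaves cover each edge twice and each internal vertex at most three times. We call this the *tour* of the tree, and fix one for each DAG.

**Normal form.** Let $\Phi$ be a finitely supported random embedding that attains $\lambda^*$. For each value $\phi$ of $\Phi$, take a private copy $D_\phi$ of its DAG. Identify leaves with equal labels to obtain a network $\mathcal H$, in which terminals forward but do not compute.

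The *elements* of $\mathcal H$ are the edges and internal vertices of the copies. An element $g$ of $D_\phi$ has capacity $p_g=\Pr(\Phi=\phi)$. Thus $\sum_gp_g<3k$.

**Lemma 2.** *If a random embedding in $\mathcal H$ uses only DAGs from $\mathcal D$ and has mean load at most $\gamma p$, then $\lambda^*\le\gamma\lambda(\mathcal D)$.*

*Proof.* Replace each element of $D_\phi$ by its image under $\phi$. The mean load in $\mathcal G$ is at most $\gamma\,\mathbb E r(\Phi)\le\gamma c/\lambda^*$. ∎

**Gluing.** A *block* is a tree with internal degrees three, embedded in $\mathcal H$ with its leaves at two or more distinct terminals. These leaves are its *ports*. A *junction* at terminal $u$ is a three-leaf star, embedded with all leaves at $u$ and its centre at a neighbour of $u$. It uses one edge three times and performs one addition.

Suppose that the incidence graph between some blocks and all the terminals is a tree, and that $u$ has $j_u$ ports. Then $j_u-1$ junctions join these ports and the leaf $u$. Doing this at every terminal gives an embedding of a DAG.

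For a walk $Q$ between distinct terminals, let $\chi(Q)$ count its visits to each element. The *connector* along $Q$ is the two-port block $Q$, together with junctions on its first and last edges. Its load is at most $4\chi(Q)$. Junctions that are not needed are discarded.

## III. Few Computation DAGs

### A. Query Rate Upper Bound

**Theorem 2.** *If $q\ge1$ is an integer and $k\ge(4qL)^{2q}$, then $\rho(k,L)\ge q/4$.*

*Proof.* Put $\kappa=qL$. Take an edge-maximal graph on $k$ vertices with degrees at most $4\kappa$ and no cycle of length at most $2q$. Any two vertices of smaller degree are within distance $2q-1$, so there are at most $(4\kappa)^{2q}/2\le k/2$ of them. The graph therefore has at least $\kappa k$ edges.

Take a minimal set of $\nu\ge2$ vertices that spans at least $\kappa(\nu-1)$ edges. By minimality, every partition of it into $j$ parts is crossed by at least $\kappa(j-1)$ edges. By the Tutte–Nash-Williams theorem [17], it carries $\kappa$ edge-disjoint spanning trees.

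Let the network be the union of these trees, with unit link capacities, ample computation, and at least one terminal at every node. Then $\lambda^*\ge\kappa$.

Given $L$ DAGs, select from the tour of each $\nu-1$ consecutive pairs whose ends are at different nodes. Each pair is joined by at most one path with fewer than $q$ links. Give one link of each such path price $q$, and give all other links price $1$.

Every walk joining a selected pair now costs at least $q$. So every embedding of the $L$ DAGs costs at least $q(\nu-1)/2$. The network costs at most $2\kappa(\nu-1)$, and (1) gives $\lambda(\mathcal D)\le4\kappa/q$. ∎

### B. Achieving the Bound

**Theorem 3.** *For all $k\ge2$ and $L\ge1$, we have $\rho(k,L)=O\big(1+\log k/\log(L+1)\big)$.*

Drop one pair from the tour of $D_\phi$ to obtain a Hamiltonian path $P_\phi$ on the terminals. For a pair $e$, let $x_e=\Pr(e\in P_\Phi)$. The pairs with $x_e>0$ form the *pair graph*.

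Let $Q_e$ be the path joining $e$ in $D_\Phi$, conditioned on $e\in P_\Phi$. The tour property gives
$$\sum_ex_e\,\mathbb E\chi(Q_e)\le3p.\tag{2}$$

We first spread every pair over many routes.

**Lemma 3.** *Let $b,t\ge1$ be integers. Each edge $e$ of the pair graph has a random path $F_e$ in that graph, joining its ends, such that $f_e(g)=\Pr(g\in F_e)$ satisfies*
$$f_e(g)\le(b+1)x_g,\qquad\sum_ex_ef_e(g)\le\mu x_g$$
*for all edges $e,g$, where $\mu=O(t+n^{1/t}\log n/b)$.*

*Proof of Theorem 3.* The vector $x$ lies in the spanning tree polytope. By [14], there is a random spanning tree $T$ of the pair graph with $\Pr(S\subseteq T)\le\prod_{e\in S}x_e$ for every edge set $S$.

Fix $g$ and put $a_e=f_e(g)/((b+1)x_g)\in[0,1]$. Then
$$\mathbb E\,2^{\sum_{e\in T}a_e}\le\mathbb E\prod_{e\in T}(1+a_e)\le\prod_e(1+a_ex_e)\le \exp\frac{\mu}{b+1}.$$
Take $L$ independent copies $T_1,\dots,T_L$, and sum the resulting bound over the fewer than $n^2$ choices of $g$. For some outcome and all $g$,
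$$\frac1L\sum_j\sum_{e\in T_j}f_e(g)\le\gamma x_g,\qquad\text{where }\ \gamma=2\mu+\frac{2(b+1)\log n}L .$$
With $b=\lceil\sqrt L\rceil$ and $t=\lceil4\log n/\log(L+1)\rceil$, we get $\gamma=O(1+\log n/\log(L+1))$.

Now choose $j$ uniformly. For each $e\in T_j$, sample $F_e$, replace each of its edges $g$ by $Q_g$, and take the connector along this walk. Glue the connectors in a fixed order, so that the DAG depends only on $j$. By (2), the mean load is at most $12\gamma p$. Lemma 2 finishes the proof. ∎

## IV. Many Computation DAGs

### A. Query Rate Upper Bounds

The first obstacle is that a network may offer a separate place to add up every small set of terminals.

**Theorem 4.** *If $q\ge1$ is an integer, $(8q+1)^2\le n$ and $L\le n^{q/2-1}$, then $\rho(k,L)\ge1+1/(4q)$.*

*Proof.* For every set of $8q+1$ terminals, create a *hub* joined to them by unit links. Hubs have ample computation capacity and terminals have none.

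Order the terminals at random as $u_0,\dots,u_k$. Take the DAG whose internal vertices form a path $v_1,\dots,v_{k-1}$, with $u_i$ adjacent to $v_i$, $u_0$ adjacent to $v_1$, and $u_k$ adjacent to $v_{k-1}$. For each $j\ge0$, choose a random hub that contains all $u_i$ with $8qj\le i\le8q(j+1)$. Place there all $v_i$ with $8qj\le i<8q(j+1)$.

Each leaf edge uses one link, and each change of hub uses two. By symmetry all links have the same mean load, so
$$\lambda^*\ge\frac{|\mathcal E|}{n(1+1/(4q))}.$$

Given $L$ DAGs, *mark* a hub if it contains $q+1$ terminals that are consecutive in one of their tours. The marked fraction is at most
$$Ln\big((8q+1)/n\big)^{q+1}\le n^{-1/2}\le1/(4q).$$
Give price $2$ to the links of marked hubs and price $1$ to the others.

In an embedding of one of these DAGs, each of the $n$ walks of the tour costs at least $2$. A walk costs at least $4$ unless it is *short*, meaning that it consists of two links through an unmarked hub.

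Two successive walks share a leaf edge. That edge uses at least one link, because terminals do not compute. Hence successive short walks use the same hub, and no $q$ successive walks can all be short. At least $n/q$ walks are therefore not short, and the embedding costs at least $n+n/q$. By (1),
$$\frac{\lambda^*}{\lambda(\mathcal D)}\ge\frac{1+1/q}{(1+1/(4q))^2}\ge1+\frac1{4q}.\qquad∎$$

The second obstacle arises when independent local choices of order are tied together by a deep, expensive tree.

**Theorem 5.** *Let $h\ge1$ be an integer and $N=2^h$. If $k\ge3N$ and $L\le\frac18e^{N/18}$, then $\rho(k,L)\ge1+1/(16h+73)$.*

*Proof.* All nodes will have ample computation capacity. Surplus sources can then sit at the destination and be deleted from every DAG, so assume $k=3N$.

*The network.* The *skeleton* is a complete binary tree of height $h$, with an extra top edge from its root to terminal $0$. Each skeleton leaf $u$, which has height $0$, owns a triple of sources.

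Let $\sigma$ choose a pair in every triple. In the tree $D_\sigma$, join each $u$ to its unchosen source and to a new vertex $u'$. Join $u'$ to the chosen pair. The network consists of private copies of all $3^N$ trees $D_\sigma$, identified at the terminals, with unit link capacities. Thus $\lambda^*\ge3^N$.

*The prices.* The edge above a skeleton vertex of height $j$ costs $2^{j+1}$. A link at a source costs $2$, and a link $uu'$ costs $1$. Each copy then costs $B=(2h+9)N$.

Say that $\sigma$ *agrees* with a DAG at a triple if the chosen pair are siblings in the DAG. At most one pair in a triple can be siblings. Given $L$ DAGs, mark $\sigma$ if it agrees with one of them at more than $N/2$ triples. By Hoeffding's inequality, the marked fraction is at most $Le^{-N/18}\le1/8$.

Add $N$ to the price of the top edge in every marked copy. The network now costs at most $3^N(B+N/8)$.

*Cuts.* Fix an embedding of a DAG $D$ from the family. The boundary of a node set that separates the terminals is crossed at least once. If the boundary of any node set is crossed exactly once, then the terminals in that set are the leaves on one side of an edge of $D$. In particular, the boundary of a set without terminals is never crossed exactly once.

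The copies of a skeleton edge form a cut, so together they are traversed at least once.

*One triple.* Consider the price paid, over all copies, on the edge above $u$, on $uu'$, and on the links at the three sources. We claim that it is at least $9$. We also claim that equality requires the edge above $u$ to be traversed just once, in a copy that agrees with $D$ at this triple.

The edge above $u$ and the links at the three sources form four cuts of price $2$. If one is crossed twice, the price is at least $10$.

Otherwise there are four crossings, and no copy of $\{u,u'\}$ receives exactly one of them. They cannot split as two and two, since two sources would then be cut off. So all four lie in one copy.

In that copy, the set consisting of $u'$ and the chosen pair can be left only through $uu'$. This link is therefore used. If it is used only once, the pair are siblings in $D$. This proves the claim.

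*The total.* The price of the embedding is thus $B$ plus nonnegative excesses. These come from the triples, from the skeleton edges above vertices of positive height, and from the marks. We show that they add up to at least $N/4$.

This is clear if the top edge is traversed twice, or in a marked copy. Otherwise it is traversed once, in a copy $\sigma$ that disagrees with $D$ at $N/2$ or more triples.

Descend from the root. Suppose the edge above the current vertex is traversed once, in copy $\sigma$.

- If both edges below it are traversed once, these traversals are also in copy $\sigma$, since no copy of the vertex has exactly one. Continue to both children.
- Otherwise stop. One of the two edges is traversed at least twice, which gives an excess of at least half the number of triples below the vertex.

Each triple that is reached and at which $\sigma$ disagrees has excess at least $1$. These excesses are all distinct, so they sum to at least $N/4$. By (1), the loss is at least $(B+N/4)/(B+N/8)=1+1/(16h+73)$. ∎

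### B. Achieving a Near-Maximum Query Rate

The next theorem shows that, up to constants, there is no third obstacle.

**Theorem 6.** *There is an absolute constant $C_0$ such that, for every integer $h\ge2$,*
$$\log L\ge C_0\big(h\log n+2^h(h+\log\log n)\big)\quad\Longrightarrow\quad\rho(k,L)\le1+126/h.$$

We first solve the problem for one price vector, while allowing a polynomial overload.

**Lemma 4.** *Let $h\ge2$ and $W=5hn^4$. For all prices $\ell>0$ on the elements of $\mathcal H$, there is a random embedding in $\mathcal H$ whose mean load $z$ satisfies*
$$\langle\ell,z\rangle\le(1+82/h)\langle\ell,p\rangle,\qquad z\le Wp .$$
*It uses at most $L_0$ DAGs, where $\log L_0=O\big(h\log n+2^h(h+\log\log n)\big)$.*

The idea is to cut each embedding into fragments that end at terminals. Fragments with the same shape and the same ends are interchangeable, so only the number of fragment types matters.

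The decomposition of [7] leaves $2^h$ ends per fragment, and naming each end costs $\log n$ bits. We instead group the terminals into *cells*, within which an end can be named approximately with $O(h+\log\log n)$ bits. A fragment that meets many cells is expensive compared with the cost of reconnecting it, so it can be cut again cheaply. In the end only $O(h)$ cells per fragment have to be named in full.

*Proof of Theorem 6.* By Lemmas 1 and 4, some mixture of random embeddings has mean load $\bar z\le(1+83/h)p$, and each member of the mixture has mean load at most $Wp$ and uses at most $L_0$ DAGs.

Sample $J=(6khW)^2$ members independently, and let $\hat z$ be the mean load of their uniform mixture. The standard deviation of $\hat z_g$ is at most $Wp_g/\sqrt J$. For some outcome, therefore,
$$\sum_g(\hat z_g-\bar z_g)^+\le\frac{3kW}{\sqrt J}=\frac1{2h}.$$

For each element $g$ in turn, remove probability from the embeddings that use $g$ until its load is at most $\bar z_g$. Loads of embeddings are integers, so at most $1/(2h)$ is removed in total.

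After renormalizing, the mean load is at most $(1+1/h)(1+83/h)p\le(1+126/h)p$. At most $JL_0$ DAGs are used. Apply Lemma 2. ∎

### C. Proof of Theorem 1

Write $\beta=\log L/\log k$. Note that $\log\log L\le\log k$, and that $\log\log L\to\infty$ with $k$.

*Upper bound.* Let $h=\lfloor\epsilon_0\min\{\beta,\log\log L\}\rfloor$, where $\epsilon_0\le1/2$ is a small absolute constant.

If $h\ge2$, then $h\log n\le2\epsilon_0\log L$. Also $2^h(h+\log\log n)=O(\sqrt{\log L}\,\log\log L)$. So Theorem 6 applies and gives the bound.

If $h<2$, then $\beta=O(1)$, and Theorem 3 gives $\rho=O(1/\beta)$.

*Lower bound.* Take the least $h$ with $2^h\ge18\ln(8L)$. Then $3\cdot2^h\le108\ln(8L)\le k$, and Theorem 5 gives $\rho-1=\Omega(1/\log\log L)$.

It remains to prove $\rho-1=\Omega(1/\beta)$ when $\beta<\log\log L$. If $\beta\ge1/40$, apply Theorem 4 with $q=\lceil2\beta+2\rceil=O(\log k)$.

If $\beta<1/40$, take $q=\lfloor1/(4\beta)\rfloor\ge10$. Then $4q\le\log k\le L$, so $(4qL)^{2q}\le L^{4q}\le k$. Theorem 2 gives $\rho-1\ge q/8$. ∎

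### D. Discussion

Setting $\rho-1=\epsilon/(1-\epsilon)$ in Theorem 1 gives the count $k^{\Theta((1-\epsilon)/\epsilon)}$, for fixed $\epsilon\in(0,1)$ and large $k$. The order of a query can then be named with $O(\epsilon^{-1}\log k)$ bits, compared with $\Theta(k\log k)$ bits for an arbitrary DAG.

A basic optimal solution uses at most $|\mathcal E|+|\mathcal V|$ DAGs. A network that needs many DAGs must therefore be large, as those of Section IV-A are. The point of Theorem 6 is that the requirement stops growing with the network.

The constructions start from an optimal packing and are not claimed to be efficient. They also use links in both directions, and say nothing about directed networks.

## V. Conclusions

On undirected networks, and in the range of Theorem 1, the worst-case cost of limiting the orders of summation has two regimes. It decays like $\log k/\log L$ until $L$ is about $k^{\log\log k}$. After that it decays only like $1/\log\log L$.

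Our bounds are not tight at the two ends of the scale. For a single DAG, the assumption made in [1], they place the loss factor between $\Omega(\log k/\log\log k)$ and $O(\log k)$. We also do not determine the loss for $L>2^{k/100}$. A further question is whether a good family can be learned from queue lengths while the network runs.

## Appendix

### A. Proof of Lemma 3

Let $U$ be a multigraph on $n$ vertices with positive lengths $\ell$ and a spanning tree $P$. Write $\operatorname{dist}_{U-e}(e)$ for the distance between the ends of $e$ after $e$ is removed. We first show that
$$\sum_{e\in U\setminus P}\operatorname{dist}_{U-e}(e)\le4t\,\ell(U\setminus P)+O(n^{1/t}\log n)\,\ell(P).\tag{3}$$

By [12], $U$ has a subgraph that preserves distances within a factor $4t$ and has length $O(n^{1/t})$ times that of a minimum spanning tree. Add $P$ to it and call the result $S$. The edges outside $S$ contribute at most the first term of (3).

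The graph $S$ has a cycle basis of total length $O(\log n)\ell(S)$ [13]. To see this, delete vertices of degree at most one and suppress vertices of degree two, adding lengths. What remains, if anything, has a cycle with $O(\log n)$ edges. Record it, delete its longest edge, and repeat.

The incidence matrix between this basis and $S\setminus P$ is nonsingular over $\mathrm{GF}(2)$. A nonzero term of its determinant assigns to each $e\in S\setminus P$ a different basis cycle through $e$. This proves (3).

Now fix lengths $\ell>0$ on the pair graph. Draw $e_1,\dots,e_{bk}$ independently from the distribution $x/k$, and independently of $\Phi$. Let $U$ be the multigraph $P_\Phi+e_1+\dots+e_{bk}$. Let $F_e$ be a shortest path joining $e$ in $U-e_{bk}$.

A pair $g$ appears in $U$ with probability at most $(b+1)x_g$, which gives the first bound of the lemma. By exchangeability and (3),
$$\sum_ex_e\,\mathbb E\,\ell(F_e)=k\,\mathbb E\operatorname{dist}_{U-e_{bk}}(e_{bk})=\frac1b\,\mathbb E\sum_j\operatorname{dist}_{U-e_j}(e_j)=O\Big(t+\frac{n^{1/t}\log n}b\Big)\langle\ell,x\rangle .$$
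Lemma 1 gives a mixture of such path systems that satisfies the second bound. Mixing preserves the first. ∎

### B. Proof of Lemma 4

For a tree or path in $\mathcal H$, let $\ell(\cdot)$ be the total price of its edges and internal vertices. Then $\langle\ell,p\rangle=\mathbb E\,\ell(D_\Phi)$.

**Step 1: a reference tree.** Let $\ell_\phi(u,v)$ be the price of the path between terminals $u$ and $v$ in $D_\phi$. Put $\delta=1/(hn^2)$ and
$$w(u,v)=\min\{\theta:\Pr(\ell_\Phi(u,v)\le\theta)\ge\delta\}.$$
Let $M$ be a minimum spanning tree of the terminals for the weights $w$, and let $m$ be its weight.

For each edge $uv$ of $M$, independently sample a copy according to the law of $\Phi$ conditioned on $\ell_\Phi(u,v)\le w(u,v)$. Let $Q_{uv}$ be the path from $u$ to $v$ in that copy. Then
$$\ell(Q_{uv})\le w(u,v),\qquad\mathbb E\chi(Q_{uv})\le p/\delta.\tag{4}$$

Call $\phi$ *typical* if $\ell_\phi\ge w$ on all pairs. This fails with probability less than $\binom n2\delta<1/(2h)$. Sample $\phi$ conditioned on being typical, which multiplies probabilities by at most $1+1/h$.

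Write $D=D_\phi$ and $a=\ell(D)$. The tour of $D$ shows that $m\le3a$. We now modify $D$.

**Step 2: pieces with at most $2^h$ ports.** This step follows [7]. Root $D$ at terminal $0$. From each internal vertex $v$, go to its left child and then to right children until a leaf is reached. Call this path $\pi_v$.

These paths are edge-disjoint, and each internal vertex lies on at most two of them. So for some residue modulo $h$, the internal vertices whose depth has this residue satisfy $\sum\ell(\pi_v)\le2a/h$.

Split each such $v$ in two. The lower half keeps the two child edges. The upper half keeps the parent edge and receives a new copy of $\pi_v$, which ends in a new port. Give that port a junction on the last edge of $\pi_v$. These junctions cost at most $6a/h$ in total.

We obtain $j\le k$ *pieces*, with $n+j-1\le2n$ ports in total. Each piece $K$ has between $2$ and $2^h$ ports. They lie at distinct terminals, since they come from disjoint subtrees.

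Vertices of degree two will only forward, but we still include their prices in $\ell(K)$. Thus
$$\sum_K\ell(K)\le a+2a/h\le2a.\tag{5}$$
A path between ports $u$ and $v$ of a piece maps to a walk in $D$. Its price is therefore at least $w(u,v)$.

By induction from the leaves, the pieces at and below a split vertex connect all the terminals below it. So the incidence graph of pieces and terminals is connected. It has $n+j$ vertices and $n+j-1$ edges, and hence is a tree. Root it at terminal $0$.

**Step 3: cells.** A *$\theta$-cluster* is a component of the forest formed by the edges of $M$ of weight at most $\theta$. Its *mass* is the total weight of its edges. Since $M$ is minimal, $w(u,v)\le\theta$ implies that $u$ and $v$ lie in one $\theta$-cluster.

Let $\Lambda_K$ be the least positive multiple of $m/n$ such that all ports of $K$ lie in one $\Lambda_K$-cluster. It has at most $n$ possible values. Also $\Lambda_K\le\ell(K)+m/n$, so
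$$\sum_K\Lambda_K\le2a+m\le5a.\tag{6}$$

Put $\eta=h(1+\ln n)$. The *$\Lambda$-cells* are the maximal clusters, over all $\theta\ge0$, of mass at most $\eta\Lambda$. They partition the terminals.

For a cell $A$ that is not the whole set, let $\tau(A)$ be the least weight of an edge of $M$ leaving it. Two facts follow, from the minimality of $M$ and the maximality of $A$ respectively.

- **(a)** If $u\in A$ and $v\notin A$, then $w(u,v)\ge\tau(A)$.
- **(b)** The $\tau(A)$-cluster containing $A$ has mass greater than $\eta\Lambda$.

**Step 4: parts that meet few cells.** Root each piece $K$ at the port at its parent terminal. While some non-root vertex has ports from at least $h$ different $\Lambda_K$-cells in its subtree, take a lowest such vertex. Delete the edge above it and set its subtree aside as a *detached part*.

A detached part meets between $h$ and $2h-2$ cells. The remainder of $K$ is also a part, and meets at most $h$ cells. Prune all branches without ports, and discard the remainder if it has only one port. After suppressing vertices of degree two, the parts are blocks.

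In a detached part $K'$, choose $h$ ports from different cells and take the tour of the subtree they span. Its $h$ paths cost at most $3\ell(K')$ in total. By (a), some cell $A(K')$ met by $K'$ satisfies
$$\tau(A(K'))\le3\ell(K')/h.\tag{7}$$

**Step 5: reconnection.** The incidence graph of parts and terminals is a forest. Each of its components is rooted at terminal $0$ or at a detached part.

Scan the edges of $M$ in order of increasing weight, and select each edge that joins two components. Let $\nu(\theta)$ be the number of components after the edges of weight at most $\theta$ have been scanned. The selected weight is $\int_0^\infty(\nu(\theta)-1)\,d\theta$.

Fix $\theta$, and let $Z$ be a component at that time which does not contain terminal $0$. It is a union of $\theta$-clusters and the parts attached to them. Among its detached parts, choose $K'$ whose piece $K$ is closest to the root of the incidence tree of Step 2.

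The parent terminal of $K$ is not in $Z$. Otherwise $Z$ would contain the root of that terminal's forest component, which is terminal $0$ or a detached part of a higher piece. Thus $Z$ contains some but not all ports of $K$, and so $\theta<\Lambda_K$. There are two cases.

- If $\theta<\tau(A(K'))$, charge $Z$ to $K'$.
- Otherwise, by (b), $Z$ contains a cluster of mass greater than $\eta\Lambda_K>\eta\theta$.

At most $\min\{n,m/(\eta\theta)\}$ components fall in the second case, and none do when $\theta\ge m/\eta$. By (5) and (7), the selected weight is at most
$$\sum_{K'}\tau(A(K'))+\int_0^{m/\eta}\min\Big\{n,\frac m{\eta\theta}\Big\}\,d\theta\ \le\ \frac{6a}h+\frac{m(1+\ln n)}\eta\ \le\ \frac{9a}h .$$

For each selected edge $uv$, add the connector along $Q_{uv}$. By (4), these cost at most $36a/h$.

The incidence graph is now a tree. At each terminal, all ports except at most one come with a junction. We can therefore glue the blocks into an embedding of a DAG.

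**Step 6: anchors.** For each possible $\Lambda$ and each $\Lambda$-cell, fix a maximal set of *anchors* in the cell whose pairwise distances in $M$ exceed $\Lambda/(h2^h)$. A closed walk around the cell has length at most $2\eta\Lambda$. So the cell has at most $B_0=1+2\eta h2^h$ anchors. These choices do not depend on $\phi$.

At each port of each part of $K$, insert a round trip to the nearest anchor of its $\Lambda_K$-cell. The trip follows $M$, with each edge $uv$ replaced by $Q_{uv}$. The trips for $K$ cost at most $2\Lambda_K/h$. By (6), all trips cost at most $10a/h$.

Call the resulting random embedding $\Xi$. Its price is at most
$$a+(2+6+36+10)\,a/h=(1+54/h)\,a .$$
Its mean price is therefore at most $(1+1/h)(1+54/h)\langle\ell,p\rangle\le(1+82/h)\langle\ell,p\rangle$.

The parts and the junctions of Step 2 use each element of $D$ at most five times. Each path $Q_{uv}$ contributes at most $(4+4n)\chi(Q_{uv})$, through one connector and at most $2n$ round trips. By (4),
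$$\mathbb E\,r(\Xi)\le\big(10+(n-1)(4n+4)hn^2\big)\,p\le Wp .$$

**Step 7: few DAGs.** Cut $\Xi$ at the turning points of the round trips, and wherever blocks and junctions were glued. Each resulting *fragment* is a junction, a single walk between terminals, or a part extended to its anchors. Its *type* is its underlying tree, with each leaf labelled by the terminal at which it lies.

An extended part is described by $\Lambda$, at most $2h-2$ cells, a plane tree with at most $2^h$ leaves, and an anchor for each leaf. The number of types is therefore at most
$$L_1=n+n^2+n^{2h-1}(8hB_0)^{2^h},$$
and $\log L_1=O\big(h\log n+2^h(h+\log\log n)\big)$.

Let $y(\xi)$ count the fragments of each type in $\xi$. By Carathéodory's theorem,
$$\mathbb E\,y(\Xi)=\sum_i\alpha_i\,y(\xi_i)$$
for a probability vector $\alpha$ and at most $L_1+1$ outcomes $\xi_i$ of $\Xi$.

Choose $\xi_i$ with probability $\alpha_i$. Replace each of its fragments by a random fragment of the same type, drawn with probability proportional to its expected number of occurrences in $\Xi$.

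Replacement does not change the DAG, so at most $L_0=L_1+1$ DAGs are used. Every fragment has the same expected number of occurrences as in $\Xi$, so the mean load is still $\mathbb E\,r(\Xi)$. ∎
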